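\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb,dsfont}

\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\sloppy

\title{Undecidability of the Comparison of Linear Codes and Synthetic Channels over Symmetric DMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that no algorithm can decide, given two binary linear codes of the same blocklength and dimension, whether the maximum-likelihood block error probability of the first is at most that of the second on every binary-input memoryless symmetric (BMS) channel. Comparing their mutual informations on all BMS channels is also undecidable, and so are both comparisons for cosets of linear codes on all binary-input discrete memoryless channels. It follows that no computable function of the blocklength bounds the number of output symbols needed to refute a false comparison of error probabilities. We also show that it is undecidable whether one synthetic channel of a binary polarization kernel has at least the capacity of another for every BMS channel, when the kernel is part of the input.
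\end{abstract}

\section{Introduction}

Let $\cC$ and $\cC'$ be two codes of the same blocklength and size. On a given discrete memoryless channel (DMC), a finite computation tells which of them has the smaller probability of error. If the channel is not known in advance, we would like to know whether $\cC$ is at least as good as $\cC'$ on \emph{every} channel. For a fixed output alphabet, this is an inequality between piecewise polynomial functions of finitely many variables, and Tarski's procedure \cite{Tarski} decides it. The difficulty is that the output alphabet can be arbitrarily large.

Nasser \cite{NasserTop,NasserCont} placed all the channels with a given input alphabet in one space by identifying each channel with its Blackwell measure. He showed in \cite{NasserCont} that the error probability of a fixed code is the integral of a continuous function against a power of this measure. It is therefore continuous in the noisiness/weak-$\ast$ topology, as are the mutual information and the Ar{\i}kan-style transformations. Since the space has a compact completion, an inequality between these parameters can be tested up to any positive tolerance on channels with a bounded output alphabet. This raises the question of whether exact inequalities can be decided as well.

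The dual problem of comparing two channels has classical answers \cite{Blackwell,Shannon}. For codes, Djonin \cite{Djonin} derived sufficient conditions for one code to outperform another on a Gaussian channel or on a given discrete channel. Cohn and Zhao \cite{CohnZhao} studied codes that are simultaneously optimal for a large family of functions of the distance distribution. Inequalities that hold for all binary-input memoryless symmetric (BMS) channels are the subject of information combining \cite{Land,Sutskover}. There, the extreme cases for repetition and single parity-check codes are the binary erasure and binary symmetric channels.

Such inequalities also matter for polar codes \cite{Arikan}. Some synthetic channels of Ar{\i}kan's transformation are better than others whatever the underlying BMS channel is \cite{Schurch,Bardet}. These universal relations are used to construct polar codes in sublinear time \cite{Mondelli}, and further ones were studied in \cite{WangChin}. The same question can be asked for any of the binary kernels of \cite{Korada}.

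In this paper, we show that these comparisons are undecidable. Given a Diophantine equation, we construct two binary linear codes of the same blocklength and dimension. If the equation has no solution in positive integers, the first code is at least as good as the second on every BMS channel, in both error probability and mutual information. If it has a solution, the second code is strictly better in both senses on some BMS channels that are arbitrarily close to noiseless. We also construct a binary kernel and two of its synthetic channels whose capacities behave in the same way. The kernel depends on the equation, so this says nothing about the Kronecker powers of Ar{\i}kan's kernel.

The closest earlier work in method is that of Hatami and Norine \cite{HatamiNorine}, who proved that linear inequalities between graph homomorphism densities are undecidable. We take from them the idea of representing integers by the extreme points in Bollob\'as's theorem on edge and triangle densities \cite{Bollobas}, and Lemma \ref{lemQ} is a version of their argument. In information theory, undecidability was proved for conditional information inequalities in \cite{Li}, and recently for unconditional ones in \cite{Uncond}. Those theorems quantify over all joint distributions of several random variables. In our problem the codes fix the whole dependence structure, and the only freedom is the law of a single crossover probability in $[0,\frac12]$.

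Three further steps are needed. First, we find alternating sums of code parameters that measure prescribed threshold statistics of the log-likelihood ratios, with an error bound that is uniform over all BMS channels. Second, we realize complete graphs of every size through these statistics. Third, we turn an approximate inequality with many terms into an exact inequality between two codes.

In Section II, we collect the preliminaries. In Section III, we state the main results and derive their corollaries. The alternating sums are studied in Section IV, and they are used in Section V to encode a Diophantine equation. The theorem on codes is proved in Section VI and the theorem on synthetic channels in Section VII.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Logarithms are natural, and output alphabets are finite.

\subsection{Symmetric channels}

A channel $W$ with input alphabet $\F$ is a \emph{BMS channel} if some involution of the output alphabet exchanges $W(\cdot|0)$ and $W(\cdot|1)$. Up to equivalence (mutual degradation), such a channel has the following form \cite{RU}. At each use, a \emph{crossover probability} $p\in[0,\frac12]$ is drawn independently from a finitely supported law and is shown to the receiver. An \emph{error bit} $\xi$, equal to $1$ with probability $p$, is then added to the input.

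We call $W$ \emph{positive} if $p>0$ almost surely. In this case we define the \emph{reliability} $\Lambda=\log\frac{1-p}{p}$ and the \emph{log-likelihood ratio} (LLR) $\lambda=(-1)^{\xi}\Lambda$.

Let $h_b$ be the binary entropy function, and define
$$H(W)=\E\,h_b(p),\quad I(W)=\log 2-H(W),\quad Z(W)=\E\,2\sqrt{p(1-p)},\quad \chi(W)=\E(1-2p)^2.$$
Thus $I(W)$ is the capacity and $Z(W)$ is the Bhattacharyya parameter. We abbreviate $Z(W)$ to $Z$. The standard pointwise bounds on $h_b$ and on the square root, together with Jensen's inequality, give
\begin{equation}
\label{eqBasic}
H(W)\leq Z,\qquad \tfrac12\chi(W)\leq I(W)\leq\chi(W),\qquad \tfrac12\chi(W)\leq 1-Z\leq\chi(W)\leq 1-Z^2.
\end{equation}

We denote by $W^{(a)}$ the BMS channel that sends its input through $a$ independent copies of $W$. Its Bhattacharyya parameter is $Z^a$. If $W$ is positive, so is $W^{(a)}$, and its LLR is the sum of $a$ independent LLRs of $W$.

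\subsection{Parameters of codes}
\label{subsecCodes}

Let $X$ be uniform on a code $\cC$, and let $Y$ be the result of sending $X$ through independent copies of $W$. We write $P_e(\cC,W)$ for the block error probability of the maximum-likelihood decoder, and we put $H(\cC,W)=H(X|Y)$ and $I(\cC,W)=I(X;Y)$. These quantities are continuous in the transition probabilities and depend only on the equivalence class of $W$ \cite{NasserCont}. The repetition code of length $a$ is denoted by $\cR_a$.

We treat two cases in parallel. Each comes with two parameters $J,\tilde J$ and a real random variable $\eta$.
\begin{itemize}
\item In the \emph{error case}, $J=-\log(1-P_e)$, $\tilde J=P_e$ and $\eta=0$.
\item In the \emph{entropy case}, $J=\tilde J=H$, and $e^{\eta}$ is exponentially distributed with mean $1$.
\end{itemize}
In both cases $\E e^{-\eta/2}\leq\Gamma(\frac12)<2$. We put $\theta(W)=\log2-J(\cR_1,W)$. A statement about $J$, $\tilde J$, $\eta$ or $\theta$ is asserted for both cases.

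\begin{mylem}
\label{lemCodes}
Let $W$ be a BMS channel, and let $\cC$ be a linear code of length $n$ and dimension $k$ whose nonzero words have weight at least $w$. We have:
\begin{itemize}
\item[(i)] $J(\cC\times\cC',W)=J(\cC,W)+J(\cC',W)$ for every code $\cC'$. In particular, appending zero coordinates does not change $J$.
\item[(ii)] $0\leq k\log 2-J(\cC,W)\leq n\theta(W)$.
\item[(iii)] $P_e(\cC,W)\leq J(\cC,W)\leq H(\cC,W)$, and $J(\cR_a,W)\leq Z^a$.
\item[(iv)] $0\leq J(\cC,W)-\tilde J(\cC,W)\leq 8^kZ^{2w}$.
\end{itemize}
\end{mylem}
\begin{proof}
Part (i) holds because the posterior distribution factorizes. In the entropy case, (ii) says that $0\leq I(X;Y)\leq nI(W)$. In the error case, it says that
$$1\leq\sum_y\max_{x\in\cC}\prod_{i=1}^nW(y_i|x_i)\leq\Big(\sum_y\max_{x\in\F}W(y|x)\Big)^n.$$
Part (iii) follows from Jensen's inequality and (\ref{eqBasic}). For (iv), we use $t\leq-\log(1-t)\leq t+\frac{t^2}{1-t}$, the bound $1-P_e\geq2^{-k}$, and the Bhattacharyya union bound $P_e\leq2^kZ^w$.
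\end{proof}

\subsection{Bit channels and synthetic channels}

Let $u$ be a nonzero linear form on a linear code $\cC$. The \emph{bit channel} $B_{\cC,u}(W)$ is the channel from $u(X)$ to $Y$. If $W$ is a BMS channel, so is $B_{\cC,u}(W)$. The chain rule and the subadditivity of the square root give
\begin{equation}
\label{eqBit}
H(B_{\cC,u}(W))=H(\cC,W)-H(\ker u,W),\qquad Z(B_{\cC,u}(W))\leq\sum_{x\in\cC:\,u(x)=1}Z^{\mathrm{wt}(x)}.
\end{equation}

A \emph{kernel} is an invertible matrix $\mathbf{T}\in\F^{n\times n}$. Let $U$ be uniform on $\F^n$ and let $X=U\mathbf{T}$. The $i^{th}$ \emph{synthetic channel} $W_{\mathbf{T}}^{[i]}$ is the channel from $U_i$ to $(Y,U_1,\ldots,U_{i-1})$ \cite{Korada}. By symmetry, it is equivalent to $B_{\cC,u}(W)$, where $\cC$ is spanned by rows $i,\ldots,n$ and $\ker u$ is spanned by rows $i+1,\ldots,n$.

For two BMS channels $B$ and $B'$ with independent uniform inputs, let $B\boxplus B'$ be the channel from the sum of the inputs to the pair of outputs. This is Ar{\i}kan's minus transformation. Note that $B_{\cC,u}(W)\boxplus B_{\cC',u'}(W)$ is the bit channel of the form $u+u'$ on $\cC\times\cC'$.

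\begin{mylem}
\label{lemXor}
If $B=B_1\boxplus\cdots\boxplus B_t$, then $\chi(B)=\prod_i\chi(B_i)$, $H(B)\geq H(B_1)$, and
$$\sum_iH(B_i)-\Big(\sum_iZ(B_i)\Big)^2\leq H(B)\leq\sum_iH(B_i).$$
\end{mylem}
\begin{proof}
The first two claims hold because $1-2p$ is multiplicative under $\boxplus$. For $t=2$, the chain rule shows that $H(B_1)+H(B_2)-H(B)$ is the equivocation of the plus transformation of $B_1$ and $B_2$. Its Bhattacharyya parameter is $Z(B_1)Z(B_2)$, so by (\ref{eqBasic}) this difference lies in $[0,Z(B_1)Z(B_2)]$. The general case follows by induction from $Z(B_1\boxplus B_2)\leq Z(B_1)+Z(B_2)$.
\end{proof}

\subsection{Diophantine equations and triangle densities}

We call a polynomial with integer coefficients \emph{solvable} if it has a zero in positive integers.

\begin{mythe}
\label{theDPRM}
\cite{Matiyasevich} There exists $r\geq1$ such that the set of solvable polynomials in $r$ variables is $\Sigma_1^0$-complete. In particular, it is undecidable.
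\end{mythe}

We fix such an $r$ for the whole paper, and we put $h=2r+7$. The letter $f$ always denotes a polynomial in $r$ variables with integer coefficients.

Consider a finite set with weights $w(v)\geq0$ and a symmetric function $\omega(v,v')\in[0,1]$. Define
\begin{equation}
\label{eqMu}
\begin{gathered}
\mu_1=\sum_vw(v),\qquad \mu_2=\sum_{v,v'}w(v)w(v')\omega(v,v'),\\
\mu_3=\sum_{v,v',v''}w(v)w(v')w(v'')\,\omega(v,v')\omega(v',v'')\omega(v'',v),
\end{gathered}
\end{equation}
where repeated elements are allowed in the sums. A triple $(\mu_1,\mu_2,\mu_3)$ of this form is called \emph{admissible}.

\begin{mythe}
\label{theBollobas}
\cite{Bollobas} If $(1,\mu_2,\mu_3)$ is admissible, then $(\mu_2,\mu_3)$ lies in the closed convex hull of the points $\big(1-\frac1k,(1-\frac1k)(1-\frac2k)\big)$, $k\geq1$.
\end{mythe}

Bollob\'as's theorem concerns simple graphs with uniform weights. The form above follows because $(\mu_2,\mu_3)$ is the limit of the edge and triangle densities of large random graphs sampled from $(w,\omega)$ \cite{Lovasz}.

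\begin{mylem}
\label{lemQ}
From $f$ one can compute a positive integer $D$ and a nonzero integer polynomial $Q$ in the $3r$ variables $\mu_{s,j}$, $s\in[3]$, $j\in[r]$, such that:
\begin{itemize}
\item[(i)] Multiplying every $\mu_{s,j}$ by $t^s$ multiplies $Q$ by $t^{rD}$.
\item[(ii)] If $f$ is not solvable, then $Q\geq0$ whenever all the triples $(\mu_{1,j},\mu_{2,j},\mu_{3,j})$ are admissible.
\item[(iii)] If $f(k_1,\ldots,k_r)=0$ for positive integers $k_j$, then $Q<0$ at the point $\mu_{s,j}=k_j(k_j-1)\cdots(k_j-s+1)$.
\end{itemize}
\end{mylem}
\begin{proof}
See Appendix \ref{appQ}.
\end{proof}

\section{Main results}

\begin{mythe}
\label{theCodes}
There is an algorithm that computes from $f$ two binary linear codes $\cC$ and $\cC'$, of the same blocklength and dimension, such that:
\begin{itemize}
\item[(a)] If $f$ is not solvable, then $P_e(\cC,W)\leq P_e(\cC',W)$ and $I(\cC,W)\geq I(\cC',W)$ for every BMS channel $W$.
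\item[(b)] If $f$ is solvable, then there are BMS channels $W$ with arbitrarily small $Z(W)$ for which $P_e(\cC,W)>P_e(\cC',W)$ and $I(\cC,W)<I(\cC',W)$. They can be chosen of the form $W=V^{(2)}$ with $V$ a BMS channel.
\end{itemize}
\end{mythe}

\begin{mythe}
\label{theKernel}
There is an algorithm that computes from $f$ a kernel $\mathbf{T}$ and two indices $i,j$ such that $I(W_{\mathbf{T}}^{[i]})\geq I(W_{\mathbf{T}}^{[j]})$ holds for every BMS channel $W$ if and only if $f$ is not solvable.
\end{mythe}

For fixed codes, the parameters in these theorems are expectations of continuous functions of independent crossover probabilities. An inequality that holds for all finitely supported laws of $p$ therefore holds for all laws. So nothing changes if we allow continuous outputs.

\begin{mycor}
\label{corUndec}
Each of the following problems is $\Pi_1^0$-complete, hence undecidable:
\begin{itemize}
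\item[(i)] Given two binary linear codes of the same blocklength and dimension, decide whether $P_e(\cC,W)\leq P_e(\cC',W)$ for every BMS channel $W$.
\item[(ii)] For a fixed alphabet $\mathcal{X}$ with $|\mathcal{X}|\geq2$, given two codes on $\mathcal{X}$ of the same blocklength and size, decide whether $P_e(\cC,W)\leq P_e(\cC',W)$ for every DMC $W$ with input alphabet $\mathcal{X}$. For $\mathcal{X}=\F$, the codes may be required to be cosets of linear codes.
\item[(iii)] Problems (i) and (ii) with the inequality $I(\cC,W)\geq I(\cC',W)$ instead.
\item[(iv)] Given a kernel $\mathbf{T}$ and indices $i,j$, decide whether $I(W_{\mathbf{T}}^{[i]})\geq I(W_{\mathbf{T}}^{[j]})$ for every BMS channel $W$.
\end{itemize}
\end{mycor}
\begin{proof}
By continuity, a false inequality fails for a channel with rational transition probabilities, and this failure can be confirmed in finite time. Hence all the problems are in $\Pi_1^0$. Hardness over BMS channels follows from Theorems \ref{theDPRM}, \ref{theCodes} and \ref{theKernel}.

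For arbitrary channels, replace every symbol $x$ of every codeword in Theorem \ref{theCodes} by the pair $(x,x+1)$. This produces cosets of linear codes. Using them on a binary-input channel $V$ amounts to using the original codes on the channel $V(y|x)V(y'|x+1)$. That channel is symmetric, so part (a) applies to it. It is equivalent to $V^{(2)}$ when $V$ is symmetric, so part (b) applies as well. For a larger alphabet $\mathcal{X}$, use only two of its letters.
\end{proof}

\begin{mycor}
\label{corBound}
There is no computable function $\beta$ with the following property: whenever two binary linear codes of blocklength $n$ and equal dimension satisfy $P_e(\cC,W)>P_e(\cC',W)$ for some BMS channel, they do so for a BMS channel with at most $\beta(n)$ outputs.
\end{mycor}
\begin{proof}
For a fixed output alphabet, $P_e(\cC,W)$ is a semialgebraic function of $W$. With such a $\beta$, Tarski's procedure would decide problem (i) of Corollary \ref{corUndec}.
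\end{proof}

In contrast, $\sup_W\big(P_e(\cC,W)-P_e(\cC',W)\big)$ over BMS channels can be computed to any precision. Indeed, rounding $p$ down to a multiple of $1/t$ changes the error probability of a code of length $n$ by at most $2n/t$, and it leaves a polynomial to be maximized over a simplex.

\section{Alternating sums of code parameters}

We first express $\tilde J$ as a count of collisions between error patterns. Consider a linear code $\cC\subset\F^N$ that is used with fixed crossover probabilities in $(0,\frac12]$, possibly different on different coordinates. Let $\pi(v)$ be the probability of the error pattern $v\in\F^N$. Let $(\eta_v)_{v\in\F^N}$ be independent copies of $\eta$. We call $v$ \emph{active at level $s>0$} if $\pi(v)e^{-\eta_v}\geq s$.

\begin{mylem}
\label{lemLayer}
With these crossover probabilities, the value of $\tilde J$ for $\cC$ is
$$\int_0^\infty\E\big[\#\{\text{active patterns}\}-\#\{\text{cosets of $\cC$ containing an active pattern}\}\big]\,ds.$$
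\end{mylem}
\begin{proof}
In the error case, the integral is $1-\sum_{\cK}\max_{v\in\cK}\pi(v)$, where $\cK$ runs over the cosets. This is the error probability.

In the entropy case, $v$ is active with probability $1-e^{-\pi(v)/s}$. After the substitution $t=1/s$ and an integration by parts, the contribution of $\cK$ is
\begin{align*}
\int_0^\infty\Big(\sum_{v\in\cK}\big(1-e^{-\pi(v)t}\big)-\big(1-e^{-\pi(\cK)t}\big)\Big)\frac{dt}{t^2}
&=\sum_{v\in\cK}\pi(v)\int_0^\infty\frac{e^{-\pi(v)t}-e^{-\pi(\cK)t}}{t}\,dt\\
&=\sum_{v\in\cK}\pi(v)\log\frac{\pi(\cK)}{\pi(v)},
\end{align*}
by Frullani's formula. The sum over $\cK$ is the entropy of the error pattern given its coset, which equals $H(X|Y)$.
\end{proof}

Let $W$ be a positive BMS channel. For $a\geq1$, let $p$, $\xi$ and $\Lambda$ be the crossover probability, error bit and reliability of $W^{(a)}$, and let $\eta$ be independent of them. Define
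$$G_a(x)=\Pr[\xi=0,\ \Lambda+\eta\leq x]=\E\big[(1-p)\one_{\Lambda+\eta\leq x}\big],\qquad x\in\mathbb{R}.$$
Since $\one_{\Lambda+\eta\leq x}\leq e^{(x-\Lambda-\eta)/2}$ and $(1-p)e^{-\Lambda/2}=\sqrt{p(1-p)}$, we have
\begin{equation}
\label{eqChernoff}
0\leq G_a(x)\leq\min\{1,\,e^{x/2}Z^a\}.
\end{equation}

Now let $m\geq3$, $e_1,\ldots,e_m\in\F^n$, and let $a_1,\ldots,a_m\geq a\geq1$ be integers. We use $n$ \emph{shared coordinates}, followed by $m$ \emph{blocks} of lengths $a_1,\ldots,a_m$. For $I\subset[m]$, let $c_I$ be the word that equals $\sum_{j\in I}e_j$ on the shared coordinates, is all-ones on the blocks indexed by $I$, and is zero on the other blocks. For $S\subset[m]$, define the linear code
$$\cC_S=\{c_I:\ I\subset S,\ |I|\text{ even}\}.$$
Its nonzero words have weight at least $2a$.

\begin{myprop}
\label{propAlt}
Let $W$ be a positive BMS channel, let $\lambda_1,\ldots,\lambda_n$ be independent LLRs of $W$, and let $\lambda(e)$ be the sum of the $\lambda_i$ over the support of $e\in\F^n$. We have
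$$\Bigg|\sum_{S\subset[m]}(-1)^{|S|}\tilde J(\cC_S,W)-\int_{\mathbb{R}}e^{-\ell}\,\E\prod_{j=1}^mG_{a_j}\big(\ell-\lambda(e_j)\big)\,d\ell\,\Bigg|\leq4^{2m+1}Z^{3a}.$$
\end{myprop}
\begin{proof}
We replace the $j^{th}$ block by a single coordinate that is sent through $W^{(a_j)}$. This does not change $\tilde J$. We condition on all the crossover probabilities, and we write $p_j$ and $\Lambda_j$ for the crossover probability and reliability of block $j$. The probability of an error pattern is then a product $\pi_0(z)\pi_1(I)$, where $z\in\F^n$ is its shared part and $I$ is the set of blocks in error.

Every error pattern can be written uniquely as
$$v(z,I)=\Big(z+\sum_{j\in I}e_j,\ \one_I\Big),\qquad z\in\F^n,\ I\subset[m].$$
Two patterns $v(z,I)$ and $v(z',I')$ lie in the same coset of $\cC_S$ if and only if $z=z'$, $|I|\equiv|I'|\pmod2$ and $I\setminus S=I'\setminus S$. For $b\in\{0,1\}$, let $\cA_{s,z,b}$ be the family of the sets $I$ of parity $b$ for which $v(z,I)$ is active at level $s$. By Lemma \ref{lemLayer}, the conditional value of the alternating sum is
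$$\sum_{z,b}\int_0^\infty\E\,\Delta(\cA_{s,z,b})\,ds,\qquad\text{where}\quad\Delta(\cA)=\sum_{S\subset[m]}(-1)^{|S|}\Big(|\cA|-\big|\{I\setminus S:\ I\in\cA\}\big|\Big).$$

Let $\Delta_0(\cA)=1$ if $\cA$ contains all the $m$ singletons, and $\Delta_0(\cA)=0$ otherwise. We call $\cA$ \emph{bad} if it contains two distinct sets whose union has at least three elements. A family of sets of equal parity that is not bad is of one of three types.
\begin{itemize}
\item $|\cA|\leq1$. Then $\Delta(\cA)=0$.
\item $\cA=\{\emptyset,P\}$ with $|P|=2$. Then $\Delta(\cA)=\sum_{S\supset P}(-1)^{|S|}=0$, because $m\geq3$.
\item $\cA=\{\{j\}:\ j\in A\}$ with $|A|\geq2$. Then
$$\Delta(\cA)=\sum_{S\subset[m]}(-1)^{|S|}\big(|A\cap S|-1+\one_{A\cap S=\emptyset}\big)=\one_{A=[m]}.$$
\end{itemize}
Hence $\Delta(\cA)=\Delta_0(\cA)$ unless $\cA$ is bad. For a bad family we use the trivial bound $|\Delta(\cA)-\Delta_0(\cA)|\leq4^m$.

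Fix two distinct sets $I,I'$ with $|I\cup I'|\geq3$, and write $v=v(z,I)$ and $v'=v(z,I')$. We have
$$\int_0^\infty\Pr[v\text{ and }v'\text{ are active}]\,ds=\E\min\big\{\pi(v)e^{-\eta_v},\pi(v')e^{-\eta_{v'}}\big\}\leq4\sqrt{\pi(v)\pi(v')},$$
since a minimum is at most the geometric mean. Applying the Cauchy--Schwarz inequality to the shared coordinates, and using $p_j\leq1-p_j$, we get
$$\sum_z\sqrt{\pi(v(z,I))\,\pi(v(z,I'))}\leq\sqrt{\pi_1(I)\pi_1(I')}\leq\prod_{j\in I\cup I'}\sqrt{p_j(1-p_j)}.$$
The average of the last product over the crossover probabilities is at most $Z^{3a}$. There are at most $4^m$ pairs $(I,I')$. Replacing $\Delta$ by $\Delta_0$ therefore changes the averaged sum by at most $4^{2m+1}Z^{3a}$.

It remains to evaluate the sum with $\Delta_0$, to which only $b=1$ contributes. Let $\lambda_i$ be the LLR of shared coordinate $i$ when its error bit is $z_i$. Flipping that error bit multiplies $\pi_0(z)$ by $e^{-\lambda_i}$, so
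$$\pi\big(v(z,\{j\})\big)=\pi_0(z)\pi_1(\emptyset)\,e^{-\Lambda_j-\lambda(e_j)}.$$
The substitution $s=\pi_0(z)\pi_1(\emptyset)e^{-\ell}$ gives
$$\sum_z\int_0^\infty\E\,\Delta_0(\cA_{s,z,1})\,ds=\int_{\mathbb{R}}e^{-\ell}\sum_z\pi_0(z)\prod_{j=1}^m(1-p_j)\Pr\big[\Lambda_j+\eta\leq\ell-\lambda(e_j)\big]\,d\ell,$$
where the probability is over $\eta$ only. The crossover probabilities are independent, so averaging over them yields the integral in the statement.
\end{proof}

\section{Encoding a Diophantine equation}

The next proposition gives an undecidable inequality that has many terms and holds only up to an error.

\begin{myprop}
\label{propLinear}
From $f$ one can compute nonzero linear codes $\cC_1,\ldots,\cC_q$ of minimum distance at least $20h$ (with $q\geq1$, repetitions allowed), nonzero integers $\gamma_i$ with $\sum_i\gamma_i\dim\cC_i=0$, and a positive integer $K$, such that
$$\Phi(W)=\sum_{i=1}^q\gamma_iJ(\cC_i,W)$$
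has the following properties:
\begin{itemize}
\item[(a)] If $f$ is not solvable, then $\Phi(W)\geq-KZ^{30h}$ for every BMS channel $W$.
\item[(b)] If $f$ is solvable, there are BMS channels $(V_L)_{L\geq1}$ such that $W_L=V_L^{(2)}$ satisfies
$$Z(W_L)\leq4e^{-L/2}\qquad\text{and}\qquad\limsup_{L\to\infty}e^{11hL}\,\Phi(W_L)<0.$$
\end{itemize}
The codes, the integers and the channels $V_L$ are the same in the error case and in the entropy case.
\end{myprop}

The rest of this section is devoted to the proof.

\subsection{The construction}

Fix a positive BMS channel $W$ and $\ell\in\mathbb{R}$. For integers $c$, define
$$g_c(t)=1-\big(1-G_{11h-c}(\ell-t)\big)^4\quad(1\leq c\leq h),\qquad b_c(t)=g_{c+1}(t)\big(1-g_c(t)\big)\quad(1\leq c<h).$$
These functions take values in $[0,1]$. For the channels of part (b), $g_c$ will test whether $t<cL$, and $b_c$ will test whether $cL<t<(c+1)L$. The fourth power makes the tests more reliable.

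Let $v=(v_1,v_2,v_3)$ be a triple of independent LLRs of $W$, and let $P$ be its law, which has finite support. For $j\in[r]$, define
\begin{align*}
\varphi_j(v)&=b_{j+2}(v_1)\,b_{j+2}(v_2)\,b_2(v_3)\;g_{2j+5}(v_1+v_2)\,\big(1-g_{2j+7}(v_1+v_2+v_3)\big),\\
\omega_j(v,v')&=1-g_{2j+5}(v_1+v_2')\,g_{2j+5}(v_1'+v_2).
\end{align*}
Let $(\mu_{1,j},\mu_{2,j},\mu_{3,j})$ be the triple (\ref{eqMu}) for the weights $w_j(v)=P(v)\varphi_j(v)$ and the symmetric function $\omega_j$. It is admissible, and its entries lie in $[0,1]$. Let $Q(\ell)$ be the value of the polynomial of Lemma \ref{lemQ} at these triples, and define
$$\Psi(W)=\int_{\mathbb{R}}e^{-\ell}\,G_{11h}(\ell)^3\,Q(\ell)\,d\ell.$$
The integral converges absolutely by (\ref{eqChernoff}).

Each $\mu_{s,j}$ is the expectation, over $3s$ independent LLRs, of an integer polynomial in quantities $G_a(\ell-\lambda(e))$ with $10h\leq a\leq11h$. A product of such expectations is again one, since we can use disjoint sets of LLRs for the factors. Therefore, $G_{11h}(\ell)^3Q(\ell)$ is an integer combination of terms
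$$\E\prod_{j=1}^mG_{a_j}\big(\ell-\lambda(e_j)\big),\qquad m\geq3,\quad a_j\geq10h,$$
in which the three factors $G_{11h}(\ell)$ have $e_j=0$. This expansion is computable from $f$. It does not depend on $W$, on $\ell$, or on the case.

We apply Proposition \ref{propAlt} to each term, with $a=10h$. This expresses $\Psi(W)$ as an integer combination of values $\tilde J(\cC_S,W)$, up to a computable multiple of $Z^{30h}$. We drop the zero codes and do not merge equal ones. By Lemma \ref{lemCodes}(iv), replacing $\tilde J$ by $J$ costs a computable multiple of $Z^{40h}$. If necessary, we add a multiple of $J(\cR_{30h},W)$, which is at most $Z^{30h}$, to obtain $\sum_i\gamma_i\dim\cC_i=0$. We have thus computed $\cC_i$, $\gamma_i$ and $K$ such that
\begin{equation}
\label{eqPhiPsi}
|\Phi(W)-\Psi(W)|\leq KZ^{30h}\qquad\text{for every positive BMS channel }W.
\end{equation}

If $f$ is not solvable, Lemma \ref{lemQ}(ii) gives $Q(\ell)\geq0$ for every $\ell$, so $\Psi(W)\geq0$. This proves (a) for positive channels. The general case follows by continuity, since every BMS channel is a limit of positive ones.

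\subsection{The channels associated with a solution}

Let $f(k_1,\ldots,k_r)=0$ for positive integers $k_j$. Put $\delta=1/(2\max_jk_j)$, and define
$$x_0=2+\delta,\qquad x_{j,i}=j+2+\frac{2i-1}{2k_j}-\frac\delta4\qquad(j\in[r],\ i\in[k_j]).$$
Let $\cS$ be the set of these numbers. We have $x_0\in(2,3)$ and $x_{j,i}\in(j+2,j+3)$. Moreover,
$$x_{j,i}+x_{j,i'}=2j+4+\frac{i+i'-1}{k_j}-\frac\delta2,$$
and hence
\begin{equation}
\label{eqBand}
\begin{aligned}
x_{j,i}+x_{j,i'}<2j+5\quad&\Leftrightarrow\quad i+i'\leq k_j+1,\\
x_{j,i}+x_{j,i'}+x_0>2j+7\quad&\Leftrightarrow\quad i+i'\geq k_j+1.
\end{aligned}
\end{equation}
Equality never occurs in the two comparisons on the left.

For a small $\epsilon>0$, let $V_L$ have reliability $L/2$ with probability $1-|\cS|\epsilon$, and reliability $(x-\frac12)L$ with probability $\epsilon$ for each $x\in\cS$. Since $2\sqrt{p(1-p)}\leq2e^{-\Lambda/2}$, we have $Z(V_L)\leq2e^{-L/4}$. Thus $W_L=V_L^{(2)}$ satisfies $Z(W_L)\leq4e^{-L/2}$.

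We evaluate the construction for $W=W_L$ and $\ell=11hL+y$, where $y\in\mathbb{R}$ is fixed. Below, the constants in $O(\cdot)$ depend only on $f$ and $(k_j)$. The terms $o(1)$ tend to zero as $L\to\infty$ with $\epsilon$ and $y$ fixed.

An error bit of $V_L$ equals $1$ with probability $o(1)$. The LLR of $W_L$ is the sum of two LLRs of $V_L$, so there are three possibilities for it.
\begin{itemize}
\item It is \emph{ordinary}, i.e., equal to $L$, with probability $1-O(\epsilon)-o(1)$.
\item It is \emph{special}, i.e., equal to $xL$ for some $x\in\cS$. Each such value has probability $2\epsilon+O(\epsilon^2)+o(1)$.
\item It takes another value, with probability $O(\epsilon^2)+o(1)$.
\end{itemize}

We claim that for every fixed real $x\neq c$,
\begin{equation}
\label{eqTest}
g_c(xL)=\one_{x<c}+O(\epsilon^4)+o(1).
\end{equation}
If $x>c$, then (\ref{eqChernoff}) gives
$$G_{11h-c}(\ell-xL)\leq4^{11h}e^{y/2}e^{(c-x)L/2}=o(1).$$
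Suppose now that $x<c$. With probability $1-O(\epsilon)-o(1)$, all the $11h-c$ LLRs that make up one use of $W_L^{(11h-c)}$ are ordinary. On this event $\xi=0$ and $\Lambda=(11h-c)L$, so the condition $\Lambda+\eta\leq\ell-xL$ becomes $\eta\leq(c-x)L+y$. It holds with probability $1-o(1)$. Hence $1-G_{11h-c}(\ell-xL)=O(\epsilon)+o(1)$, and (\ref{eqTest}) follows.

Next we compute the weights $w_j$. Define
$$T_j=\big\{(x_{j,i}L,\ x_{j,k_j+1-i}L,\ x_0L):\ i\in[k_j]\big\}.$$
\begin{itemize}
\item If some entry of $v$ is ordinary, then $\varphi_j(v)\leq1-g_c(L)$ for some $c\geq2$. By (\ref{eqTest}), this is $O(\epsilon^4)+o(1)$.
\item The triples with no ordinary entry and at least one entry that is not special have total probability $O(\epsilon^4)+o(1)$.
\item If all the entries are special, then $\varphi_j(v)=\one_{v\in T_j}+O(\epsilon^4)+o(1)$. Indeed, the three factors $b_c$ select the triples $(x_{j,i}L,x_{j,i'}L,x_0L)$, and by (\ref{eqBand}) the last two factors select $i+i'=k_j+1$.
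\end{itemize}
Therefore,
$$\sum_v\big|w_j(v)-(2\epsilon)^3\one_{v\in T_j}\big|=O(\epsilon^4)+o(1).$$

Let $v$ and $v'$ be the elements of $T_j$ with indices $i$ and $i'$. By (\ref{eqBand}) and (\ref{eqTest}),
$$\omega_j(v,v')=1-\one_{i\leq i'}\one_{i'\leq i}+O(\epsilon^4)+o(1)=\one_{i\neq i'}+O(\epsilon^4)+o(1).$$
So $(w_j,\omega_j)$ approximates the complete graph on $k_j$ vertices of weight $(2\epsilon)^3$, and
$$\mu_{s,j}=(2\epsilon)^{3s}\big(k_j(k_j-1)\cdots(k_j-s+1)+O(\epsilon)\big)+o(1),\qquad s\in[3].$$
Parts (i) and (iii) of Lemma \ref{lemQ} now give $Q(11hL+y)=(2\epsilon)^{3rD}(Q_0+O(\epsilon))+o(1)$, where $Q_0<0$ is a constant. We can thus fix $\epsilon<1/|\cS|$ and $\rho>0$ such that, in both cases,
\begin{equation}
\label{eqNeg}
\limsup_{L\to\infty}Q(11hL+y)\leq-\rho\qquad\text{for every }y\in\mathbb{R}.
\end{equation}

Finally, we have
$$e^{11hL}\,\Psi(W_L)=\int_{\mathbb{R}}e^{-y}\,G_{11h}(11hL+y)^3\,Q(11hL+y)\,dy.$$
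By (\ref{eqChernoff}), $G_{11h}(11hL+y)\leq\min\{1,4^{11h}e^{y/2}\}$. Since $Q$ is bounded, the integrand is dominated by a constant times $\min\{e^{-y},e^{y/2}\}$, uniformly in $L$. By (\ref{eqNeg}), its upper limit is nonpositive for every $y$. This upper limit is strictly negative for $y\geq1$, because there
$$\liminf_{L\to\infty}G_{11h}(11hL+y)\geq(1-|\cS|\epsilon)^{22h}\Pr[\eta\leq1]>0.$$
The reverse Fatou lemma gives $\limsup_Le^{11hL}\Psi(W_L)<0$. As $e^{11hL}Z(W_L)^{30h}\to0$, part (b) follows from (\ref{eqPhiPsi}). This completes the proof of Proposition \ref{propLinear}.

\section{The comparison of two codes}

We must now remove the error term from Proposition \ref{propLinear}(a) without affecting part (b). We do so with repetition codes. Put
$$d=24h,\qquad\kappa=\tfrac14\,15^{-12h}.$$

\begin{mylem}
\label{lemRep}
There exist an integer $d'>d$ and a number $z_0\in(0,1)$, depending only on $h$, such that the following hold for every BMS channel $W$:
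\begin{itemize}
\item[(i)] $2\kappa Z^{30h}\leq J(\cR_d,W)\leq Z^{24h}$.
\item[(ii)] The difference $\Pi(W)=J(\cR_d,W)-J(\cR_{d'},W)$ satisfies $\Pi(W)\geq\kappa Z^{30h}$ if $Z\leq z_0$, and $\Pi(W)\geq\theta(W)$ if $Z\geq z_0$.
\end{itemize}
\end{mylem}
\begin{proof}
See Appendix \ref{appRep}.
\end{proof}

Since $h$ is fixed, $d'$ is a constant that can be built into the algorithm.

\begin{proof}[Proof of Theorem \ref{theCodes}]
Take $\cC_i$, $\gamma_i$ and $K$ from Proposition \ref{propLinear}, and let $n_i$ be the length of $\cC_i$. Choose an integer
$$M\geq\max\Big\{K/\kappa,\ \sum_i|\gamma_i|n_i\Big\}.$$
With powers denoting Cartesian powers, define
$$\cC=\cR_{d'}^{\,M}\times\prod_{i:\,\gamma_i<0}\cC_i^{|\gamma_i|},\qquad\cC'=\cR_d^{\,M}\times\prod_{i:\,\gamma_i>0}\cC_i^{\gamma_i}.$$
These codes have the same dimension, because $\sum_i\gamma_i\dim\cC_i=0$. We append zero coordinates to the shorter one to make their lengths equal. By Lemma \ref{lemCodes}(i),
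$$J(\cC',W)-J(\cC,W)=\Phi(W)+M\,\Pi(W).$$
In the error case, this difference has the sign of $P_e(\cC',W)-P_e(\cC,W)$. In the entropy case, it equals $I(\cC,W)-I(\cC',W)$.

Suppose that $f$ is not solvable. If $Z\leq z_0$, then Proposition \ref{propLinear}(a) and Lemma \ref{lemRep}(ii) give
$$\Phi(W)+M\,\Pi(W)\geq(M\kappa-K)Z^{30h}\geq0.$$
If $Z\geq z_0$, we use Lemma \ref{lemCodes}(ii) instead:
$$\Phi(W)=-\sum_i\gamma_i\big(\dim\cC_i\cdot\log2-J(\cC_i,W)\big)\geq-\sum_i|\gamma_i|n_i\,\theta(W)\geq-M\,\Pi(W).$$
This proves (a).

Suppose that $f$ is solvable. The channels of Proposition \ref{propLinear}(b) satisfy
$$\Pi(W_L)\leq Z(W_L)^{24h}\leq4^{24h}e^{-12hL}.$$
Hence $\limsup_Le^{11hL}\big(\Phi(W_L)+M\,\Pi(W_L)\big)<0$ in both cases. This proves (b).
\end{proof}

\section{The comparison of two synthetic channels}

Equivocations of bit channels are not additive under $\boxplus$. By Lemma \ref{lemXor}, however, they are nearly additive for reliable channels, and this suffices.

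\begin{proof}[Proof of Theorem \ref{theKernel}]
We work in the entropy case, with the data of Proposition \ref{propLinear}. In each $\cC_i$, choose a chain of subcodes from $\{0\}$ to $\cC_i$ whose dimensions increase by one at each step. By (\ref{eqBit}), the steps define $\dim\cC_i$ bit channels whose equivocations add up to $H(\cC_i,W)$. Each has Bhattacharyya parameter at most $2^{\dim\cC_i}Z^{20h}$.

Let $A$ be the $\boxplus$-sum of these bit channels over all $i$ with $\gamma_i<0$, each taken $|\gamma_i|$ times. Let $A'_M$ be the analogous sum over all $i$ with $\gamma_i>0$, together with $M$ copies of $W^{(d)}$. Both signs occur among the $\gamma_i$, since $\sum_i\gamma_i\dim\cC_i=0$. Hence $A$ and $A'_M$ are bit channels of linear codes and linear forms that do not depend on $W$. Put $N=\sum_i|\gamma_i|\,2^{\dim\cC_i}\dim\cC_i$. Lemma \ref{lemXor} gives
\begin{equation}
\label{eqXor}
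\big|H(A'_M)-H(A)-\Phi(W)-M\,H(\cR_d,W)\big|\leq(N+M)^2Z^{40h}.
\end{equation}

Let $n$ be the length of the code that defines $A$. Put $M_1=\lceil K/\kappa\rceil$ and $z_1=(N+M_1)^{-2}$, and compute an integer $M\geq\max\{M_1,n\}$ such that
$$(2d)^n\,(1-z_1^{2d})^{M-n}\leq\tfrac12.$$

Suppose that $f$ is not solvable. If $Z\leq z_1$, we use $H(A'_M)\geq H(A'_{M_1})$, and then (\ref{eqXor}) with $M_1$ in place of $M$. By Proposition \ref{propLinear}(a) and Lemma \ref{lemRep}(i),
$$H(A'_M)-H(A)\geq-KZ^{30h}+2\kappa M_1Z^{30h}-z_1^{-1}Z^{40h}\geq(K-1)Z^{30h}\geq0.$$

Now let $Z\geq z_1$. The input of $A$ is a sum of at most $n$ coordinates of the codeword. By adding the corresponding received bits, the receiver can simulate a $\boxplus$-sum of at most $n$ copies of $W$. Thus (\ref{eqBasic}) and Lemma \ref{lemXor} give
$$I(A)\geq\tfrac12\chi(W)^n\geq\tfrac12(1-Z)^n.$$
They also give
$$I(A'_M)\leq\chi(W^{(d)})^M\leq(1-Z^{2d})^M\leq\big(2d(1-Z)\big)^n(1-z_1^{2d})^{M-n}\leq\tfrac12(1-Z)^n.$$
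So $I(A)\geq I(A'_M)$ for every BMS channel $W$.

Suppose that $f$ is solvable, and take $W=W_L$. Both $H(\cR_d,W_L)$ and $Z(W_L)^{40h}$ are $o(e^{-11hL})$. Hence (\ref{eqXor}) and Proposition \ref{propLinear}(b) give $I(A)<I(A'_M)$ for large $L$.

It remains to place the two bit channels in one kernel. Write $A=B_{\cD,u}(W)$ and $A'_M=B_{\cD',u'}(W)$, and consider the chain
$$\ker u\times\{0\}\ \subset\ \cD\times\{0\}\ \subset\ \cD\times\ker u'\ \subset\ \cD\times\cD'.$$
Refine it to a complete flag of the ambient space. Choose $\mathbf{T}$ so that, for every $t$, its last $t$ rows span the $t$-dimensional member of the flag. The first inclusion defines a synthetic channel equivalent to $A$. The last one defines a synthetic channel equivalent to $A'_M$, since the outputs on the coordinates of $\cD$ are independent of its input and of its other outputs. We take $i$ and $j$ to be their indices.
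\end{proof}

\section{Conclusion}

The continuity theorems of \cite{NasserCont} imply that channels with few outputs are enough to compare two codes approximately. For exact comparisons, the number of outputs needed has no computable bound. In particular, the pairs of linear codes that are ordered on all BMS channels cannot be generated by any recursively enumerable list of sound rules. The same is true of the universal capacity order of synthetic channels when the kernel is arbitrary.

Our codes are built for the reduction, and one of them may have coordinates that are identically zero. We do not know whether Theorem \ref{theCodes} holds for codes without such coordinates. Two other questions remain open: whether the universal order is decidable for the Kronecker powers of Ar{\i}kan's kernel, and whether one can decide if a given linear code is the best of its blocklength and dimension on every BMS channel.

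\appendices

\section{Proof of Lemma \ref{lemQ}}
\label{appQ}

For an admissible triple with $\mu_1>0$, define
$$x=1-\frac{\mu_2}{\mu_1^2}\in[0,1],\qquad\sigma=\frac{\mu_3}{\mu_1^3}-(1-x)(1-2x).$$
If $x=0$, then $\omega=1$ on the support of the weights, so $\sigma=0$. If $\frac1{k+1}\leq x\leq\frac1k$, Theorem \ref{theBollobas} shows that $\mu_3/\mu_1^3$ lies on or above the chord of the convex function $(1-x)(1-2x)$ on this interval. That is,
$$\sigma\geq2\Big(x-\frac1{k+1}\Big)\Big(\frac1k-x\Big).$$
Let $x^\ast$ be an endpoint of the interval that is nearest to $x$. One of the two factors is $|x-x^\ast|$, and the other is at least $\frac{1}{2k(k+1)}$. Since $\frac1{k(k+1)}\geq\frac1{2k^2}\geq\frac{x^2}2$, we obtain
\begin{equation}
\label{eqSlack}
\sigma\geq\tfrac12\,x^2\,|x-x^\ast|.
\end{equation}

Let $g\geq1$ be an upper bound on the degree of $f$, and define the integer polynomial
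$$F(x_1,\ldots,x_r)=(x_1\cdots x_r)^{2g}\Big(2f\big(\tfrac1{x_1},\ldots,\tfrac1{x_r}\big)^2-1\Big).$$
Compute a positive integer $\Gamma$ that bounds the absolute values of its partial derivatives on $[0,1]^r$. Let $x_j$ and $\sigma_j$ be the above functions of $(\mu_{1,j},\mu_{2,j},\mu_{3,j})$. Put $D=4g+4$ and
$$Q=\Big(\prod_{j=1}^r\mu_{1,j}^{D}\Big)\Big((x_1\cdots x_r)^2F(x_1,\ldots,x_r)+2\Gamma\sum_{j=1}^r\sigma_j\Big).$$
The second factor has degree at most $2g+2$ in each $x_j$, so $Q$ is an integer polynomial in the $\mu_{s,j}$. It is nonzero because it depends on $\mu_{3,1}$. If $\mu_{s,j}$ is given weight $s$, then $Q$ is homogeneous of weight $D$ in each triple. This proves (i).

At the point in (iii), we have $x_j=1/k_j$, $\sigma_j=0$ and $F<0$. Hence $Q<0$.

To prove (ii), suppose that $f$ is not solvable. If some $\mu_{1,j}$ is zero, then the whole $j^{th}$ triple is zero, and $Q=0$. Otherwise all the $\sigma_j$ are nonnegative, so $Q\geq0$ if some $x_j$ is zero. In the remaining case, $F(x_1^\ast,\ldots,x_r^\ast)>0$, because $f$ takes a nonzero integer value at $(1/x_1^\ast,\ldots,1/x_r^\ast)$. By (\ref{eqSlack}),
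$$(x_1\cdots x_r)^2F(x_1,\ldots,x_r)\geq-\Gamma\sum_jx_j^2\,|x_j-x_j^\ast|\geq-2\Gamma\sum_j\sigma_j.$$
Therefore, $Q\geq0$.

\section{Proof of Lemma \ref{lemRep}}
\label{appRep}

The upper bound in (i) is part of Lemma \ref{lemCodes}(iii). For the lower bound, let $p$ and $p'$ be independent crossover probabilities of $W$, and let $\psi(s)=\Pr[p\geq s]$. We have
$$P_e(\cR_2,W)=\E\big[pp'+\min\{p(1-p'),p'(1-p)\}\big]=\E\min\{p,p'\}=\int_0^1\psi(s)^2\,ds.$$
By H\"older's inequality and $\psi\leq1$,
$$Z\leq2\,\E\sqrt p=\int_0^1s^{-1/2}\psi(s)\,ds\leq6^{3/5}\Big(\int_0^1\psi(s)^{5/2}\,ds\Big)^{2/5}\leq6^{3/5}P_e(\cR_2,W)^{2/5}.$$
Hence $P_e(\cR_2,W)\geq Z^{5/2}/15$. The quantity
$$2P_e(\cR_a,W)=\sum_y\min\{W^{(a)}(y|0),W^{(a)}(y|1)\}$$
is supermultiplicative in $a$, since a minimum of products is at least the product of the minima. It follows that
$$J(\cR_d,W)\geq P_e(\cR_d,W)\geq\tfrac12\big(2P_e(\cR_2,W)\big)^{12h}\geq2\kappa Z^{30h}.$$

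For (ii), we first find an odd integer $N$ and $z_0\in(0,1)$ such that
\begin{equation}
\label{eqAmplify}
\theta(W^{(N)})\geq(d+1)\,\theta(W)\qquad\text{whenever }Z\geq z_0.
\end{equation}
In the entropy case, (\ref{eqBasic}) gives $\theta(W)\leq2(1-Z)$ and $\theta(W^{(N)})\geq\frac12(1-Z^N)$. So (\ref{eqAmplify}) holds for any $N>4(d+1)$ if $z_0$ is close enough to $1$.

In the error case, $\theta(W)=\log(1+\tau)$, where $\tau=\E(1-2p)\leq\sqrt{1-Z^2}$. Taking the majority of $N=2t+1$ received bits gives $\theta(W^{(N)})\geq\log(1+m_N(\tau))$. Here $m_N(\tau)$ is the mean of the majority of $N$ independent signs of mean $\tau$. It is a polynomial with $m_N(0)=0$ and $m_N'(0)=N\binom{2t}{t}4^{-t}$, and this derivative tends to infinity with $N$. Choose $N>4(d+1)$ with $m_N'(0)>d+1$. Then (\ref{eqAmplify}) holds in both cases for $z_0$ close enough to $1$.

Now choose $d'\geq\max\{N,30h\}$ with $z_0^{\,d'-30h}\leq\kappa$. If $Z\leq z_0$, then $J(\cR_{d'},W)\leq Z^{d'}\leq\kappa Z^{30h}$, and (i) gives $\Pi(W)\geq\kappa Z^{30h}$. If $Z\geq z_0$, then data processing, (\ref{eqAmplify}) and Lemma \ref{lemCodes}(ii) give
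$$\Pi(W)=\theta(W^{(d')})-\theta(W^{(d)})\geq\theta(W^{(N)})-d\,\theta(W)\geq\theta(W).$$

\begin{thebibliography}{99}

\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed. University of California Press, 1951.

\bibitem{NasserTop} R.~Nasser, ``Topological structures on DMC spaces,'' arXiv:1701.04467, 2017.

\bibitem{NasserCont} R.~Nasser, ``Continuity of channel parameters and operations under various DMC topologies,'' arXiv:1701.04466, 2017.

\bibitem{Blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~265--272, 1953.

\bibitem{Shannon} C.~E. Shannon, ``A note on a partial ordering for communication channels,'' \emph{Information and Control}, vol.~1, pp.~390--397, 1958.

\bibitem{Djonin} D.~V. Djonin, ``A note on comparison of error correction codes,'' arXiv:0710.3817, 2007.

\bibitem{CohnZhao} H.~Cohn and Y.~Zhao, ``Energy-minimizing error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.

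\bibitem{Land} I.~Land, S.~Huettinger, P.~A. Hoeher, and J.~B. Huber, ``Bounds on information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, 2005.

\bibitem{Sutskover} I.~Sutskover, S.~Shamai, and J.~Ziv, ``Extremes of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{Schurch} C.~Sch\"urch, ``A partial order for the synthesized channels of a polar code,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016.

\bibitem{Bardet} M.~Bardet, V.~Dragoi, A.~Otmani, and J.-P. Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016.

\bibitem{Mondelli} M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``Construction of polar codes with sublinear complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, 2019.

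\bibitem{WangChin} H.-P. Wang and C.-W. Chin, ``Density devolution for ordering synthetic channels,'' arXiv:2304.07667, 2023.

\bibitem{Korada} S.~B. Korada, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.

\bibitem{HatamiNorine} H.~Hatami and S.~Norine, ``Undecidability of linear inequalities in graph homomorphism densities,'' \emph{J. Amer. Math. Soc.}, vol.~24, pp.~547--565, 2011.

\bibitem{Bollobas} B.~Bollob\'as, ``Relations between sets of complete subgraphs,'' in \emph{Proc. Fifth British Combinatorial Conference}, 1976, pp.~79--84.

\bibitem{Li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' arXiv:2205.11461, 2022.

\bibitem{Uncond} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026.

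\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{Matiyasevich} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Lovasz} L.~Lov\'asz, \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
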